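# A one-singleton boundary for the locality of optimal community partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locality axioms restrict how a quality function compares partitions. We ask whether they also make its optimal communities local. We consider label-invariant, continuous, scale-invariant and relatively consistent functions that are 0-local in a strong form and never penalize splitting a community along an empty cut. We construct such a function that is rich for all partitions without singletons, and whose optimal communities are determined by their immediate neighborhood. In contrast, once a pair and a singleton can form the unique optimum, one edge can change the optimal communities at any distance. This obstruction disappears under 1-locality.

We then prove a dichotomy for the 0-local functions whose optimal communities are connected or edgeless, and which can keep a graph of any size in one piece. Either the function has an exchange property of matchings, and finds nothing better than pairs in a bipartite graph or a uniform four-clique, or it is universal: whether a node can be left alone may be any Boolean function of arbitrarily remote edges. Universal functions with an efficiently computable additive form are NP-hard to maximize on weighted graphs.

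## 1. Introduction

Since Kleinberg's impossibility theorem [1], methods for partitioning a graph into communities have often been judged against axioms, in particular axioms on the value function that they maximize [2, 3]. Locality is meant to keep the communities in one region of a graph independent of remote regions. Formally, however, it only concerns comparisons between two given partitions.

Browet, Hendrickx and Sarlette [4] studied 0-locality, under which the decision to split a community depends on its internal weights alone. They found that singleton communities limit the richness of such functions:

- A continuous, scale-invariant, 0-local function cannot be rich for both a partition with a two-node community and the partition in which those two nodes are singletons [4, Theorem 2].
- These properties, together with relative consistency, are compatible with richness for all partitions having at most one singleton [4, Theorem 3].

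Their example is
$$f_A(G,\sigma)=\sum_{c\in\sigma}\frac1{R(|c|)}\sum_{i,j\in c}W_{ij},$$
where $R>0$ is strictly increasing and $R(a)/a$ is nonincreasing.

In this paper we ask whether the second result can be improved so that the optimal communities are themselves local. We use the strong form of 0-locality that $f_A$ satisfies, and assume that splitting along an empty cut never lowers the value. The boundary then moves by exactly one singleton. Without singletons, all properties can be satisfied with optimal communities that depend only on their immediate neighborhood (Theorem 4). With one singleton, their dependence has unbounded range (Theorem 1). The *weaker* requirement of 1-locality allows both singletons and local optimal communities (Theorem 5).

Our main result (Theorem 2) describes what can be transmitted over these long distances. Suppose also that optimal communities are connected or edgeless, and that the function is rich for one-community partitions. Then either it obeys an exchange rule of matchings, or remote nodes can interact through every nondecreasing set function. The second case holds whenever the single community is the unique optimum of the uniform four-clique, the motivating example in Figure 1 of [4]. In particular it holds for every $f_A$.

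Earlier work relates locality to the resolution limit [3, 5], and later possibility results change the consistency axiom, the input or the output [6, 7, 8]. We know of no previous result of the above kind on the range of optimal communities. The closest precedents for the dichotomy concern packings of fixed subgraphs, where matchings and matroids mark a complexity boundary [9, 10]. Here the community score is unknown and communities of all sizes compete, so every building block has to be derived from the axioms.

Three ingredients are borrowed. The parity effect in Theorem 1 is the familiar one for matchings on a path. Our exchange rule is the edge-length condition for valuated delta-matroids [11], restricted to positive prices. The use of a violation of this rule to copy Boolean variables is due to Feder [12].

These are worst-case statements about weighted graphs. They make no claim about typical networks.

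## 2. Properties of value functions

A graph $G$ has a finite node set $V$ and symmetric weights $W_{ij}\ge0$, without self-loops. An edge is a pair of positive weight, and distances count edges. We write $G[X]$ for an induced subgraph, $G-X$ for $G[V\setminus X]$, $\alpha G$ for the graph with weights $\alpha W$, and $A\sqcup B$ for a disjoint union.

A value function $f(G,\sigma)$ is defined for all graphs and all partitions $\sigma$ of their nodes. It is always assumed invariant under relabeling. A set is an *optimal community* if it belongs to some partition maximizing $f(G,\cdot)$. The first five properties follow [3, 4].

**Property 1 (Continuity).** For each $\sigma$, $f$ is continuous in the weights.

**Property 2 (Scale invariance).** For $\alpha>0$, $f$ ranks the partitions of $G$ and of $\alpha G$ in the same way.

**Property 3 (Strong 0-locality).** If $X$ is a union of communities in both $\sigma$ and $\sigma'$, and these partitions agree outside $X$, then
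$$f(G,\sigma)\ge f(G,\sigma')\iff f(G[X],\sigma|_X)\ge f(G[X],\sigma'|_X).$$

This is the strong locality mentioned in [3]. It is stronger than the basic definition in [4], which fixes the node set and considers one split at a time. It is the extended version stated for $f_A$ after Theorem 3 of [4]. Under *1-locality*, the comparison may also depend on the edges leaving $X$.

**Property 4 (Richness for $\Sigma$).** Each partition in $\Sigma$ is the unique optimum for some graph.

Call $G'$ a consistent improvement of $G$ for $\sigma$ if no weight inside a community of $\sigma$ is lowered and no other weight is raised.

**Property 5 (Relative consistency).** Let $G'$ be a consistent improvement of $G$ for $\sigma$, and $G$ a consistent improvement of $G'$ for $\sigma'$. Then $f(G,\sigma)>f(G,\sigma')$ implies $f(G',\sigma)>f(G',\sigma')$.

We add two properties concerning disconnected communities.

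**Property 6 (Separation).** Splitting a community into two parts with no edge between them does not decrease $f$.

**Property 7 (Connectedness).** Every optimal community that contains an edge is connected.

Both hold for $f_A$, since such a split retains all internal weight and strictly lowers the denominators. The last property expresses locality of the optimum.

**Property 8 (Range $r$).** Whether $C$ is an optimal community depends only on the weights of pairs having an endpoint within distance $r$ of $C$, for a given node set.

We call $f$ *additive* if
$$f(G,\sigma)=\sum_{c\in\sigma}g(G[c]),\qquad g(\alpha H)=\alpha^d g(H),$$
where $d>0$ and $g$ is continuous, label-invariant, zero on a single node and positive on a single edge. The next lemma, proved in Appendix A, shows that the order-based properties force this form.

**Lemma 1.** *If $f$ satisfies Properties 1, 2, 3 and 6, and is rich for the one-community partitions of all sizes, then some additive function ranks the partitions of every graph exactly as $f$ does.*

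## 3. Impossibility results

### 3.1 One singleton excludes bounded range

**Theorem 1.** *Let $f$ satisfy Properties 1, 2, 3, 5 and 6, and be rich for the partition $\{1,2\},\{3\}$ of three nodes. Then $f$ does not have range $r$ for any $r$.*

More precisely, for each odd $N\ge3$ there are two weighted paths on $1,\dots,N$ that differ only in $W_{12}$ and whose unique optimal partitions share no community.

*Proof.* Take a graph for which $\{1,2\},\{3\}$ is the unique optimum. By continuity we may assume $W_{12}>0$. Properties 2 and 3 show that merging two adjacent singletons always strictly increases $f$. By Property 5, the partition $\{1,2\},\{3\}$ remains strictly better than $\{1,2,3\}$ after setting $W_{13}=W_{23}=0$.

Consider a graph whose only edge is $\{i,j\}$. We claim that this pair belongs to every optimal partition.

- If $i,j$ lie in different communities, Property 6 lets us make them singletons without loss. Merging them then gives a strict gain.
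- If they share a community with a third node $k$, we can split off $\{i,j,k\}$ without loss. Separating $k$ then gives a strict gain, by Properties 2 and 3.

Fix $N$. By continuity and scale invariance, there is $\epsilon\in(0,1)$ with the following property. In a graph with at most $N$ nodes, an edge of weight $w$ belongs to every optimal partition if all other weights are at most $\epsilon w$. By Property 3, the other communities then form an optimal partition of the remaining graph.

Apply this repeatedly to the path with $W_{i,i+1}=\epsilon^i$. Its unique optimum is
$$\{1,2\},\{3,4\},\dots,\{N-2,N-1\},\{N\}.$$
After changing $W_{12}$ to $\epsilon^3$, the same argument gives the unique optimum
$$\{1\},\{2,3\},\dots,\{N-1,N\}.$$
Thus the status of $\{N\}$ depends on an edge at distance $N-2$. ∎

### 3.2 Matching-like and universal functions

In this subsection $f$ is additive, normalized so that an edge of weight $w$ has value $w^d$. Put
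$$v(G)=\max_\sigma f(G,\sigma),\qquad v_G(S)=v(G[S]),\qquad v_G(\emptyset)=0.$$
The function $v_G$ is nonnegative, superadditive on disjoint sets, and hence nondecreasing. Under Property 6, some optimal partition has only connected communities, and $v(A\sqcup B)=v(A)+v(B)$.

Give the nodes of a graph $H$ positive prices $y_i$, and write $y(S)=\sum_{i\in S}y_i$. We call $f$ **matching-like** if, for all $H$ and $y$, whenever $v_H(S)-y(S)$ has exactly two maximizers, they differ in at most two nodes.

An example is maximum-weight matching, where $g$ is the weight on two-node graphs and zero otherwise. Indeed, switching one alternating path between two optimal matchings gives a new maximizer and changes just two nodes.

We call $f$ **universal** if the following holds for every finite set $P$, every nondecreasing $F:2^P\to\mathbb R$ and every $\ell$. There are a constant $K$ and a graph $G$, containing the elements of $P$ as nodes of degree one at mutual distances at least $\ell$, such that
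$$v\big(G-(P\setminus S)\big)=K+F(S)\qquad\text{for all }S\subseteq P.\tag{1}$$
The left side is always nondecreasing, so no larger class of functions $F$ is possible.

**Theorem 2.** *An additive function with Properties 6 and 7 is either matching-like or universal, and not both. If it is matching-like, then every bipartite graph, and every uniformly weighted clique of even order, has an optimal partition into pairs and singletons.*

The proof uses two lemmas, both under the assumptions of the theorem. The first lets us combine graphs without knowing $g$ on large communities.

**Lemma 2.** *For $b\ge2$ and $\tau\in(0,1]$ there is $\eta>0$ with the following property. Let $U,L$ be graphs on the same $N$ nodes, with weights at most 1. Suppose that:*

*(i) the components of $U$ have at most $b$ nodes, and its edges have weight at least $\tau$;*

*(ii) a component of $U$ and a component of $L$ share at most one node;*

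*(iii) $\epsilon\in(0,1]$ is so small that changing each weight by at most $\epsilon$ changes $g$ by at most $\eta$, on graphs with at most $N$ nodes and weights in $[0,1]$.*

*Then, for every node set $X$,*
$$v_{U+\epsilon L}(X)=\max_{S\subseteq X}\big[v_U(X\setminus S)+\epsilon^d v_L(S)\big].\tag{2}$$

Here $U+\epsilon L$ is obtained by adding weights. By uniform continuity, (iii) holds for all $\epsilon$ below a threshold that depends only on $g,b,\tau,N$.

*Proof.* Consider the disconnected graphs with at least one edge, at most $2b$ nodes, and weights in $\{0\}\cup[\tau,1]$. They form a compact set, on which $v-g>0$ by Property 7. Let $\eta$ be the minimum of $v-g$ on this set.

Suppose that $U[C]$ is disconnected and has an edge. Write it as $A\sqcup B$, where $A$ consists of two components and contains an edge, and $B$ may be empty. Property 6 gives
$$g(U[C])\le v(A)-\eta+v(B)=v_U(C)-\eta.\tag{3}$$

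Let $G=U+\epsilon L$, and let $C$ be a community of any partition of $X$. There are three cases.

- If $U[C]$ is edgeless, then $g(G[C])=\epsilon^dg(L[C])\le\epsilon^dv_L(C)$.
- If $U[C]$ has an edge and is connected, then $G[C]=U[C]$ by (ii), so $g(G[C])\le v_U(C)$.
- Otherwise, (iii) and (3) give $g(G[C])\le v_U(C)$.

Take $S$ to be the union of the communities of the first kind. Superadditivity gives the upper bound in (2).

Conversely, fix $S$ and take optimal partitions of $U[X\setminus S]$ and $L[S]$ into connected communities. By (ii), each of these induces in $G$ the same graph as in $U$ or in $\epsilon L$, respectively. This gives the lower bound. ∎

Applying Lemma 2 to two adjacent edges gives a rational $t_0\in(0,1)$ such that
$$\text{the three-node path with weights }1,t_0\text{ has }v=1.\tag{4}$$
Put $\theta=t_0^d$.

A *wire of price $p$* is a graph $U$ with two distinguished nodes $u,u'$, its ends, such that
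$$v(U-u)=v(U-u')=v(U-\{u,u'\})=v(U)-p.$$
Removing one end thus costs the same as removing both. We need wires whose price tends to zero while their weights do not.

**Lemma 3.** *There are $p_0,\tau>0$ such that, for every $p\in(0,p_0]$, some wire of price $p$ has at most five nodes and all its edge weights in $[\tau,1]$.*

*Proof.* *Case 1: on every three-node path, $v$ equals the larger of the two edge values.*

Let $U(t)$ be the four-node path from $u$ to $u'$ with weights $t,1,t$, where $t\le1$. Removing one or both ends leaves value 1. Hence $U(t)$ is a wire of price $p(t)=v(U(t))-1$. Lemma 2 gives $p(\tau)=0$ for a small rational $\tau>0$, while $p(1)\ge1$. By continuity, $p(t)$ takes every value in $(0,1]$ for $t\in[\tau,1]$.

*Case 2: some path $H$ on $u,c,u'$, with center $c$, has $h=v(H)$ greater than its larger edge value $h_1$.*

By scaling and continuity, take the weights of $H$ rational and in $(0,1]$. For $t\in[0,1]$, let $B(t)$ be a path on $c,x,z$ whose weights $(W_{cx},W_{xz})$ move linearly from $(t_0,1)$ to $(1,t_0)$. By (4), the continuous function
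$$q(t)=v(B(t))-v(B(t)-c)$$
satisfies $q(0)=0$ and $q(1)=1-\theta$.

Put $U(t)=B(t)+\epsilon_0H$, the two paths sharing only $c$. Fix a rational $\epsilon_0>0$ so small that Lemma 2 applies for all $t$ and $\epsilon_0^dh\le1-\theta$. Since $H-c$ is edgeless, (2) gives, for $T\subseteq\{u,u'\}$,
$$v(U(t)-T)=v(B(t)-c)+\max\{q(t),\ \epsilon_0^d\,v(H-T)\}.$$
For nonempty $T$ we have $v(H-T)\le h_1$. Set
$$p(t)=\epsilon_0^dh-q(t),\qquad p_0=\epsilon_0^d(h-h_1).$$
Then $U(t)$ is a wire of price $p(t)$ whenever $0<p(t)\le p_0$. Since $p(0)\ge p_0$ and $p(1)\le0$, all these prices occur. The edge weights of $U(t)$ are bounded away from zero independently of $t$. ∎

*Proof of Theorem 2.* Suppose first that $f$ is not matching-like.

*Step 1: gadgets.* A gadget is a graph with weights at most 1 and with distinguished nodes, called ports, that carry positive prices. Assign 0 or 1 to each port. The *profit* of the assignment is the value $v$ of the gadget after deleting the ports assigned 0, minus the prices of the ports assigned 1. The gadget is *satisfied* if its profit is maximal. We use four gadgets.

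- **NAND.** Take the path (4). Its ports are the end of the heavy edge and the end of the light edge, with prices $1$ and $\theta$. The assignments $00,10,01,11$ have profits $0,0,0,-\theta$.
- **NOT.** Take the same path with prices $1-\theta/2$ and $\theta/2$. The profits are $0,\theta/2,\theta/2,0$.
- **Input.** Take a unit edge joining a port of price 1 to another node, called a terminal. If the terminal is present, both assignments have profit 0. If it is deleted, assignments 0 and 1 have profits $0$ and $-1$.
- **Copy.** Take a priced graph with exactly two maximizers, differing in at least three nodes. Rescale its weights and prices so that the weights are at most 1, and make all its nodes ports.

*Step 2: circuits.* Let $L$ be a disjoint union of gadgets. Choose disjoint pairs of ports, called links, each joining two different gadgets. Link every remaining port to a new isolated node of price zero. Each link $e$ carries a Boolean variable $z_e$, which is assigned to both its nodes.

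Given numbers $p_e>0$, attach to each link a wire of price $\epsilon^dp_e$, whose ends are the nodes of $e$ and whose other nodes are new. Let $U$ be the union of the wires and put $G=U+\epsilon L$. The bounds in Lemma 3 do not depend on the price, so Lemmas 2 and 3 both apply for all small $\epsilon$.

Consider the maximum in (2). The new wire nodes are isolated in $L$, so they may be left outside $S$. The nodes in no wire are isolated in $U$, so they may be put in $S$. Once one end of a wire is in $S$, the other can be added at no cost. Therefore, for any set $T$ of terminals,
$$v(G-T)=v(U)+\epsilon^d\max_z\Big[v\Big(L-T-\bigcup_{e:z_e=0}e\Big)-\sum_e p_ez_e\Big].\tag{5}$$

Now choose rewards $r_e\ge0$ and set $p_e=y(e)-\delta r_e$, with $\delta>0$ small enough that all $p_e$ are positive. The bracket in (5) is the total profit of the gadgets plus $\delta\sum_er_ez_e$.

Suppose that, for each $T$, some assignment satisfies all gadgets. Take $\delta\sum_er_e$ smaller than the least loss of profit in an unsatisfied gadget. The maximal profit of each gadget is independent of $T$, so
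$$v(G-T)=\text{const}+\epsilon^d\delta\,\max\Big\{\sum_er_ez_e:\ z\text{ satisfies all gadgets}\Big\}.\tag{6}$$

*Step 3: realizing $F$.* Choose three ports on which the two satisfying assignments of the copy gadget differ. Link a NOT gadget to each of them that equals 0 in the first assignment. This leaves three available ports that must be equal, with both values allowed. Linking several such blocks in a chain gives any number of equal ports. We call the result a register.

We may assume $F(\emptyset)=0$. For each $i\in P$, take an input gadget with terminal $i$. Connect it to a register $o_i$ through a chain of $2\ell+1$ NOT gadgets. Then $o_i=1$ is forced if $i$ is deleted, and $o_i$ is free otherwise.

For each nonempty $A\subseteq P$, take a register $x_A$, with reward $F(A)$ on one of its equal ports. All other rewards are zero. Place a NAND gadget between any two registers $x_A,x_{A'}$, and between $x_A$ and $o_i$ whenever $i\in A$.

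Let $S$ be the set of terminals that are present. In a satisfying assignment, at most one $x_A$ equals 1, and then $A\subseteq S$. Every such choice can be completed to a satisfying assignment, as can the choice with all $x_A=0$. The maximum in (6) is therefore
$$\max_{A\subseteq S}F(A)=F(S).$$
Rescaling $G$ gives (1). The terminals have degree one, and any path between two of them traverses their chains. Hence $f$ is universal.

*Step 4: the two cases are exclusive.* Let $f$ be universal. Realize the function on three terminals that is 1 on the full set and 0 elsewhere. Give the other nodes small generic positive prices. There is then a unique best node set for each choice of terminals. A suitable common terminal price, close to $1/3$, makes the best set with no terminal tie with the best set with all three. Sets with one or two terminals are worse. Thus $f$ is not matching-like.

*Step 5: the matching-like case.* Let $\nu^*(H)$ be the maximum value of a fractional matching of $H$, with edge values $W_{ij}^d$. Suppose $v(H)>\nu^*(H)$. Linear programming duality and a small perturbation give prices $y_i>0$ with
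$$y_i+y_j\ge W_{ij}^d,\qquad \sum_iy_i<v(H).$$
Choose a minimal set $S$ with $v_H(S)>y(S)$. It has at least three nodes. After multiplying the prices by $v_H(S)/y(S)>1$, the only maximizers in $H[S]$ are $\emptyset$ and $S$.

A matching-like function therefore satisfies $v\le\nu^*$. On bipartite graphs and on uniform cliques of even order, $\nu^*$ is attained by a matching. That matching gives an optimal partition. ∎

The conclusion can be stated without any reference to additivity.

**Corollary 1.** *Let $f$ satisfy Properties 1, 2, 3, 6 and 7, and be rich for the one-community partitions of all sizes. Suppose that the single community is the unique optimum for the uniform four-clique, or for some bipartite graph with at least three nodes.*

*Then, for every $\varphi:\{0,1\}^m\to\{0,1\}$ and every $\ell$, some graph has a node $o$ and edges $e_1,\dots,e_m$, at distance at least $\ell$ from $o$, with the following property. For each $x\in\{0,1\}^m$, after deleting the edges $e_i$ with $x_i=0$, the set $\{o\}$ is an optimal community if and only if $\varphi(x)=1$.*

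*Proof.* By Lemma 1 and Theorem 2, we may take $f$ additive and universal. Use terminals $1,\dots,m,o$ at mutual distances at least $\ell+1$, and realize the nondecreasing function
$$F(x,x_o)=\sum_{i=1}^m x_i+(1-\varphi(x))\,x_o.$$
Let $e_i$ be the edge at terminal $i$. Deleting this edge has the same effect on $v$ as deleting $i$. Finally, $\{o\}$ is an optimal community exactly when deleting $o$ leaves $v$ unchanged. ∎

The corollary applies to every $f_A$, because the proof of [4, Theorem 3] shows that the single community is its unique optimum on every uniform clique.

### 3.3 A computational consequence

Call $g$ *efficiently computable* if two conditions hold for $N$-node graphs with weights in $[0,1]$. First, on rational inputs it can be approximated within $2^{-k}$ in time polynomial in $k$ and the input length. Second, for some polynomial $\pi$, changing each weight by at most $2^{-\pi(N,k)}$ changes $g$ by at most $2^{-k}$.

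**Theorem 3.** *Let $f$ be additive and universal, with Properties 6 and 7 and efficiently computable $g$. Then finding an optimal partition of a graph with rational weights is NP-hard.*

The proof is in Appendix B. The theorem covers $f_A$ with $R(a)=a^\beta$ for every rational $\beta\in(0,1]$. For $\beta=1$, hardness was already known, even on unweighted graphs [13, 14].

## 4. Value functions with local optimal communities

We now show that Theorem 1 fails if either its richness assumption or its locality assumption is relaxed.

### 4.1 Giving up singletons

Let $g_T(H)$ be the weight of a maximum spanning forest of $H$ plus the largest weight in $H$, with $g_T=0$ on a single node. Define
$$f_T(G,\sigma)=\sum_{c\in\sigma}g_T(G[c]).$$

**Theorem 4.** *The function $f_T$ satisfies Properties 1, 2, 3, 5 and 6, is rich for all partitions without singletons, and has range 1. It satisfies Property 7 on graphs without isolated nodes. An optimal partition can be found in linear time.*

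The optimal partition found below is the classical grouping of each node with its nearest neighbor [15].

*Proof.* The function is additive with $d=1$, which gives Properties 1–3. Since $g_T$ is nondecreasing in the weights, a consistent improvement for a partition cannot lower its value. This gives Property 5. Writing $\max A$ for the largest weight in $A$, we have
$$g_T(A\sqcup B)=g_T(A)+g_T(B)-\min\{\max A,\max B\},\tag{7}$$
which gives Property 6.

Let $m_i(G)=\max_jW_{ij}$. In any graph $H$, root the trees of a maximum spanning forest so that one root is an endpoint of a heaviest edge. Charge each forest edge to its child, and the additional largest weight to that root. This yields
$$g_T(H)\le\sum_im_i(H).\tag{8}$$

Conversely, let each non-isolated node of $G$ point to a heaviest neighbor. Each resulting nontrivial component $C$ has one directed cycle. Deleting an arc of that cycle leaves a spanning tree, and the deleted arc weighs at most $\max G[C]$. Thus $g_T(G[C])\ge\sum_{i\in C}m_i(G)$. By (8), these components and the isolated nodes form an optimal partition. It is computable in linear time, and
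$$v(G)=\sum_im_i(G).$$

A set $C$ is an optimal community exactly when $g_T(G[C])=v(G)-v(G-C)$. Only the terms of nodes in $C$ or adjacent to $C$ contribute to this difference. Hence $f_T$ has range 1.

By (8), an optimal partition keeps every non-isolated node with one of its heaviest neighbors. By (7), none of its communities has two components containing edges. These two facts give Property 7 on graphs without isolated nodes. They also show that a partition without singletons is the unique optimum when each of its communities carries a spanning star of unit edges and there are no other edges. ∎

**Remark.** Property 7 cannot be dropped from Corollary 1. The function $f_T$ satisfies all the other assumptions, and violates Property 7 only because it is indifferent to absorbing an isolated node. Breaking this tie can be enough to make it universal. Divide $g_T(H)$ by $R(|H|)$, where $R$ is positive and strictly increasing, with $R(3)<\frac32R(2)$. Properties 6 and 7 then hold, and the uniform three-node path still has the single community as its unique optimum. By Theorem 2 the new function is universal, however slowly $R$ grows.

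### 4.2 Relaxing to 1-locality

Let $\psi(C)=0$ for a singleton, and otherwise put
$$\psi(C)=\min_{i\ne j\in C}W_{ij}-\sum_{i\in C,\,j\notin C}W_{ij}.$$
Define $f_S(G,\sigma)=\sum_{c\in\sigma}\psi(c)$.

**Theorem 5.** *The function $f_S$ is 1-local, satisfies Properties 1, 2, 5 and 6, is rich for all partitions other than the all-singletons one, and has range 1.*

It therefore has all the properties listed for $f_B$ in [4, Theorem 4], together with bounded range.

*Proof.* Continuity, scale invariance and 1-locality follow from the formula. Consistent improvements cannot lower the value, which gives Property 5. If $C$ splits along an empty cut, then $\psi(C)$ is minus the sum of the external weights of the two parts. Each part has value at least minus its own external weight, which gives Property 6.

Call $D$ positive if $\psi(D)>0$. A positive set is a clique in which every internal edge is heavier than every edge leaving it. Two positive sets are nested or disjoint. Otherwise, nodes $x\in D\cap D'$, $y\in D\setminus D'$ and $y'\in D'\setminus D$ would give $W_{xy}>W_{xy'}>W_{xy}$.

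Let $b(X)$ be the largest total value of disjoint positive subsets of $X$, with $\psi$ computed in $G$. Then $C$ is an optimal community exactly when $\psi(C)=b(V)-b(V\setminus C)$. This difference is the sum of $b(D)-b(D\setminus C)$ over the maximal positive sets $D$ that meet $C$. Every positive set meeting $C$ lies within distance 1 of $C$, so $f_S$ has range 1.

For richness, give weight 1 to all pairs inside the communities of the target partition. Join each of its singletons, with weight $1/|V|$, to one fixed node of a larger community. The positive sets are exactly the larger target communities, so every optimum contains them. Any group of two or more of the remaining nodes has negative value. The target partition is thus the unique optimum. ∎

## 5. Conclusion

Under continuity, scale invariance, strong 0-locality, relative consistency and separation, the number of singletons allowed in the richness set determines what can be achieved.

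| Singletons allowed | Outcome |
|---|---|
| none | possible with range 1 (Theorem 4) |
| at most one | possible [4], but never with bounded range (Theorem 1) |
| at most two | impossible [4] |

In the middle case, a function that also satisfies connectedness and strictly prefers to keep the uniform four-clique together admits arbitrary Boolean dependence on remote edges.

We have not determined whether a matching-like function with Properties 6 and 7 can be rich for all partitions with at most one singleton. We also leave open whether Theorem 1 holds without separation, or under the basic form of 0-locality in [4].

## Appendix A: Proof of Lemma 1

Consider finite formal sums of graphs. In a disjoint union, call a summand *on* if it forms one community, and *off* if its nodes are singletons. Write $x\succeq y$ if, in the disjoint union of all summands of $x$ and $y$, turning only $x$ on is at least as good as turning only $y$ on.

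By Property 3, further summands held in a fixed state do not affect this comparison. Placing three sums side by side therefore shows that $\succeq$ is a total preorder. By label invariance, exchanging the states of two identical summands preserves $f$. Hence
$$x+z\succeq y+z\iff x\succeq y.$$
Formal differences, modulo indifference, thus form a totally ordered abelian group $\Gamma$. Let $[H]$ be the class of a graph $H$. A single node has class zero.

Next, $f(G,\sigma)\ge f(G,\sigma')$ holds if and only if
$$\sum_{c\in\sigma}[G[c]]\ge\sum_{c\in\sigma'}[G[c]].$$
To see this, place beside $G$ a copy of every community of both partitions, all turned off. Dissolving a community of $G$ into singletons while turning its copy on preserves $f$, by Property 3 and label invariance. Do this for all communities, in each of the two partitions. Then remove $G$ using Property 3.

By Property 1, a strict inequality between two formal sums persists under small changes of the weights. Fix $N\ge2$. The edgeless graph on $N$ nodes has class at most zero by Property 6, and some $N$-node graph has positive class by richness. The space of weights is connected, so some $N$-node graph has class zero.

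Fix $y>0$ in $\Gamma$. Every graph $H$ has a neighborhood on which $|[H']-[H]|<y$. The set of $N$-node graphs whose class is bounded in absolute value by a multiple of $y$ is therefore open and closed. It is nonempty, so it contains all $N$-node graphs. Thus $\Gamma$ is Archimedean.

By Hölder's theorem, an Archimedean totally ordered group embeds in $(\mathbb R,+,\le)$, uniquely up to a positive factor [16]. Let $g(H)$ be the image of $[H]$. For each $n$, the inequality $n|[H']-[H]|<y$ holds near $H$, so $g$ is continuous.

By Property 2, scaling all weights by $\alpha>0$ induces an order automorphism of $\Gamma$. Uniqueness of the embedding gives $g(\alpha H)=a(\alpha)g(H)$. The function $a$ is positive, continuous and multiplicative, so $a(\alpha)=\alpha^d$ for some real $d$. A single edge has positive value, by richness and Property 6. As its weight tends to zero, its value tends to that of an edgeless pair, which is at most zero. Hence $d>0$. ∎

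## Appendix B: Proof of Theorem 3

We use the following known result: for some $\gamma>0$, it is NP-hard to estimate the independence number $\alpha(X)$ of an $n$-node cubic graph $X$ within $\gamma n$ [17].

By Theorem 2, $f$ is not matching-like, so the gadgets in its proof are available. Take a register with three equal ports for each node of $X$, with reward 1 on one of these ports. Take a NAND gadget for each edge of $X$. Fix a rational $\delta>0$ smaller than every port price and every loss of profit in an unsatisfied gadget.

Given an assignment, consider the rewarded nodes of $X$. Remove every node whose register contains an unsatisfied gadget, and one endpoint for each unsatisfied NAND gadget. The remaining nodes are independent. Thus an assignment with $k$ unsatisfied gadgets has reward at most $\alpha(X)+k$. Conversely, every independent set gives a satisfying assignment. The maximum in (5) is therefore
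$$\kappa n+\delta\,\alpha(X),$$
where $\kappa$ is the maximal total profit of one register.

It remains to control precision. Fix a small constant $\xi>0$. Replace the gadget weights by fixed rationals so that all their values $v$ change by at most $\xi$. Approximate $\kappa$ and the finitely many distinct numbers $p_e$ by fixed rationals within $\xi$.

The construction has $O(n)$ nodes, and the constant $\eta$ of Lemma 2 is independent of $n$. By efficient computability, we can therefore take $\epsilon=2^{-\mathrm{poly}(n)}$. The number $\epsilon^d$ is the value of an edge of weight $\epsilon$, so it can be approximated in polynomial time.

In both cases of Lemma 3, the wire has rational weights for rational $t$, and $p(t)$ is obtained from a bounded number of values of $g$. Approximate bisection thus finds, in polynomial time, a rational wire whose price is within $\xi\epsilon^d$ of its target.

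Formula (5) holds exactly for these modified gadgets and prices. Consequently,
$$\frac{v(G)-v(U)}{\epsilon^d}=\kappa n+\delta\,\alpha(X)+O(\xi n),$$
with an implied constant independent of $\xi$ and $n$. Given an optimal partition of $G$, we can evaluate the left side within $\xi$ in polynomial time, since $v(U)$ is a sum over wires of at most five nodes. For sufficiently small $\xi$, this estimates $\alpha(X)$ within $\gamma n$. ∎
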